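# A lower bound for noise-contrastive estimation with any data-independent noise, and its sharpness for Gaussian models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Noise-contrastive estimation fits an unnormalized model by classifying $T_d$ data points against $\nu T_d$ noise points. In fixed dimension, with the data distribution as noise, it loses only a factor $1+1/\nu$ in asymptotic variance against maximum likelihood. We show that this guarantee can break down when the parameters outnumber the data points, and that no noise chosen independently of the data then restores it. Consider an exponential family with $m$ parameters whose standardized sufficient statistic is sub-exponential and has constant length. If $\sqrt m\ll T_d\ll m/\ln\ln m$ and $T_d\ln\nu\le(1-\epsilon)m/2$, then with high probability the objective has no stationary point. For the zero-mean Gaussian model in dimension $n$, we find the sharp threshold throughout the range $\gamma n\le T_d\ll n^2/\ln\ln n$, where $\gamma>1$. Below it, every data-independent noise fails. Above it, noise from the data distribution asymptotically recovers the maximum likelihood estimate. For $\nu=n^a$, the threshold is $T_d\sim n^2/(4a\ln n)$, although score matching is consistent in operator norm once $T_d\gg n$. For Ising models with bounded degree and bounded parameters, polynomially many data-independent noise points require at least order $n/\ln n$ data points, while order $\ln n$ suffice to estimate every parameter locally.

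**Keywords:** Unnormalized models, noise-contrastive estimation, lower bounds, sharp thresholds, Markov networks

## 1. Introduction

Suppose that $X=(\mathbf x_1,\dots,\mathbf x_{T_d})$ is an iid sample from a density $p_d$, and that we wish to fit the model

$$\ln p_m(\mathbf u;\boldsymbol\theta)=\boldsymbol\alpha^T\boldsymbol\phi(\mathbf u)+c,\qquad \boldsymbol\theta=(\boldsymbol\alpha,c)\in\mathbb R^m\times\mathbb R, \tag{1}$$

without computing its partition function. Gutmann and Hyvärinen (2012) draw a second sample $Y=(\mathbf y_1,\dots,\mathbf y_{T_n})$ from a noise density $p_n$, set $\nu=T_n/T_d$, and maximize

$$J_T(\boldsymbol\theta)=\frac1{T_d}\Big\{\sum_{t}\ln h(\mathbf x_t;\boldsymbol\theta)+\sum_{j}\ln[1-h(\mathbf y_j;\boldsymbol\theta)]\Big\},\qquad h=\frac{p_m}{p_m+\nu p_n}. \tag{2}$$

This is noise-contrastive estimation (NCE). Their theory keeps the model fixed as $T_d$ grows. For $p_n=p_d$, their Corollary 7 puts the asymptotic variance of $\hat{\boldsymbol\alpha}$ at $1+1/\nu$ times that of maximum likelihood estimation (MLE). This suggests that a good noise distribution and a moderate $\nu$ leave little to be gained.

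Later work has concentrated on the noise distribution. Riou-Durand and Chopin (2018) compared NCE with Monte Carlo maximum likelihood for a given noise. Chehab et al. (2022) showed that $p_n=p_d$ need not minimize the asymptotic error. Liu et al. (2022) proved that distant noise makes the objective exponentially flat. The closest statistical lower bound is due to Lee et al. (2023): for a certain product distribution, Gaussian noise with matching moments gives an asymptotic variance that is exponential in the dimension. Both negative results rest on a mismatch between $p_n$ and $p_d$, and both disappear when $p_n=p_d$.

Here we prove a lower bound that does not need a mismatch. The noise may be any set of points independent of $X$. It may be deterministic, its points may be dependent, and it may be designed with knowledge of $p_d$. Under the conditions of Theorem 2, with a sufficient statistic of constant length, NCE needs

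$$T_d\ln\nu\ \ge\ (1-o(1))\,\frac m2 \tag{3}$$

for its estimate to exist. For the Gaussian model, which is the first example of Gutmann and Hyvärinen, we prove a matching upper bound. Our results concern $T_d\ll m$. In this regime one does not expect to learn the density in total variation, but other methods still estimate the parameters accurately in operator norm or entry by entry.

The failure comes from linear separation, which has a long history. Cover (1965) and Gardner (1988) studied it for randomly labeled points, and the constant in Eq. (3) is the one in Gardner's capacity for rare labels. Candès and Sur (2020) located the existence threshold of logistic regression with Gaussian covariates. Dyer et al. (1992) showed how large deviations determine the convex hull of exponentially many random points, and Chatterjee and Diaconis (2018) found a related threshold for importance sampling. For quadratic features, Misiakiewicz and Wen (2026) and Koehler and Sohn (2026) determined when order $n^2$ random points lie on an ellipsoid. Those results assume random labels or a specified random design. Our lower bound separates a random sample from an arbitrary, much larger set, with the sharp constant. We know of no earlier bound of this kind for NCE.

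Section 2 contains the general lower bound. Section 3 determines the threshold for the Gaussian model and examines penalized objectives. Section 4 treats Ising models, where we also allow the noise a limited dependence on the data. Section 5 concludes, and the appendix contains the proofs of the theorems.

## 2. A lower bound for data-independent noise

Subsection 2.1 reduces the failure of NCE to a geometric event. Subsection 2.2 states when that event occurs. We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm. "With high probability" means with probability tending to one.

### 2.1 Failure by separation

We call $X$ and $Y$ *separable* if some function $\mathbf w^T\boldsymbol\phi+w_0$ is positive on $X$ and negative on $Y$. Equivalently, the convex hulls of $\boldsymbol\phi(X)$ and $\boldsymbol\phi(Y)$ are disjoint. We assume that $p_n$ is positive and finite at the sample points. The following fact is classical for logistic regression (Albert and Anderson, 1984).

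**Lemma 1** *If $X$ and $Y$ are separable, $J_T$ has no stationary point. If $\boldsymbol\alpha$ is restricted to a set, every maximizer has $\boldsymbol\alpha$ on the boundary of that set.*

**Proof** At every $\boldsymbol\theta$, each term of Eq. (2) has a positive derivative in the direction $(\mathbf w,w_0)$. ■

Restricting $\boldsymbol\alpha$ to a ball around the true value therefore produces an error equal to the radius of the ball.

The same direction improves any objective that strictly increases with $p_m$ on $X$ and strictly decreases with $p_m$ on $Y$. Changing the classification loss or reweighting the noise does not help. The direction also improves the Monte Carlo likelihood of Geyer (1994). Its directional derivative is the average of $\mathbf w^T\boldsymbol\phi$ over $X$ minus a weighted average over $Y$, which is positive. Our separation results thus apply to all these estimators.

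### 2.2 The lower bound

Invertible affine transformations of $\boldsymbol\phi$ do not change the model, so we standardize $\boldsymbol\phi$ under $p_d$. We consider a sequence of problems with $m\to\infty$, keeping $D>0$, $\kappa\ge1$ and $\epsilon\in(0,1)$ fixed.

**Theorem 2 (Lower bound)** *Assume that*

*(a) under $p_d$, $\mathrm E\,\boldsymbol\phi=0$, $\mathrm E\,\boldsymbol\phi\boldsymbol\phi^T=\mathbf I$, and $\mathrm E\exp(|\mathbf v^T\boldsymbol\phi|/D)\le2$ for all unit vectors $\mathbf v$;*

*(b) $\max_t\big||\boldsymbol\phi(\mathbf x_t)|^2/m-1\big|\to0$ in probability;*

*(c) $Y$ is independent of $X$, and $\max_j|\boldsymbol\phi(\mathbf y_j)|^2\le\kappa m$ with high probability.*

*If $T_d/\sqrt m\to\infty$, $T_d=o(m/\ln\ln m)$ and*

$$\ln\nu\le(1-\epsilon)\frac{m}{2\kappa T_d},$$

*then $X$ and $Y$ are separable with high probability.*

We prove this in Section A.2. If $|\boldsymbol\phi|^2=m$ on the whole state space, condition (b) is automatic, and (c) holds with $\kappa=1$ for every data-independent noise. One example is a pairwise binary network on any graph with uniformly distributed data, where (a) follows from hypercontractivity. Quadratic features of a uniform point on the sphere are another.

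The threshold can be understood through the mean $\mathbf z$ of the data features. A data point contributes to $\mathbf z$, so $\mathbf z^T\boldsymbol\phi(\mathbf x_t)$ is typically near $m/T_d$. At a noise point, the same statistic has mean zero and variance at most $\kappa m/T_d$. This is the statistic used to detect membership in a data set (Homer et al., 2008; Dwork et al., 2015). The classifier can win by recognizing the particular sample, even when data and noise have the same distribution.

A union bound turns this observation into Theorem 2 with $\ln T_n$ in place of $\ln\nu$. That loses the sharp constant when $\nu$ is polynomial in $m$, and more when $\nu$ is smaller. In these cases $\mathbf z$ can misclassify many points. The main work is to show that these points cannot make the two convex hulls meet, however the noise is arranged.

## 3. The Gaussian model

We now let $p_d$ be a zero-mean Gaussian on $\mathbb R^n$ with information matrix $\boldsymbol\Lambda^\star$, and fit

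$$\ln p_m(\mathbf u;\boldsymbol\theta)=-\tfrac12\mathbf u^T\boldsymbol\Lambda\mathbf u+c \tag{4}$$

over symmetric $\boldsymbol\Lambda$. Put $\mathbf S=T_d^{-1}\sum_t\mathbf x_t\mathbf x_t^T$. MLE and score matching (Hyvärinen, 2005) both return $\mathbf S^{-1}$. For $T_d\ge\gamma n$ with fixed $\gamma>1$, its relative error in operator norm is $O_P(\sqrt{n/T_d})$.

Subsection 3.1 gives the threshold for NCE, Subsection 3.2 its consequences, and Subsection 3.3 a result on penalties.

### 3.1 The threshold

Define

$$K=\frac12\Big[n+(T_d-n)\ln\Big(1-\frac n{T_d}\Big)\Big]=\frac{T_d}2\sum_{i\ge2}\frac{(n/T_d)^i}{i(i-1)}. \tag{5}$$

Then $n^2/(4T_d)\le K\le n^2/(2T_d)$, and $K\sim n^2/(4T_d)$ when $T_d/n\to\infty$.

**Theorem 3 (Sharp threshold)** *Fix $\gamma>1$ and $\epsilon\in(0,1)$. Let $n\to\infty$ with $T_d\ge\gamma n$.*

*(i) Suppose that $T_d=o(n^2/\ln\ln n)$ and $\ln\nu\le(1-\epsilon)K$. For every $Y$ independent of $X$, the samples are separable in model (4) with high probability.*

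*(ii) Suppose that $T_d=o(n^2)$ and $\ln\nu\ge(1+\epsilon)K$. If $Y$ is an iid sample from $p_n=p_d$, independent of $X$, then with high probability $J_T$ has a unique maximizer, and*

$$\big|\mathbf S^{1/2}\hat{\boldsymbol\Lambda}\mathbf S^{1/2}-\mathbf I\big|=O_P(K^{-1/2}).$$

The proof occupies Section A.3. Part (i) places no condition on the lengths of the noise points. In part (ii), the distance between NCE and MLE tends to zero, while the error of MLE in the same norm is of order $K^{1/2}$. Across the threshold, NCE thus passes from having no solution to reproducing MLE. Part (ii) also shows that the constant in Theorem 2 cannot be improved for $\kappa=1$.

### 3.2 Consequences for the choice of noise

To first order in $\ln\nu$, no data-independent noise makes the estimate exist sooner than iid noise from $p_d$. This covers optimized densities, mixtures, quasi-Monte Carlo points, and noise fitted to a separate sample.

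When $T_d$ is proportional to $n$, so is $K$, and exponentially many noise points are needed. A polynomial budget must instead be paid for with data.

**Corollary 4** *Fix $a>0$, $\gamma>1$ and $\epsilon\in(0,1)$. Let $\nu=n^{a+o(1)}$ and $T^\star=n^2/(4a\ln n)$. If $\gamma n\le T_d\le(1-\epsilon)T^\star$, then for every data-independent noise, $J_T$ has no stationary point with high probability. If $(1+\epsilon)T^\star\le T_d=o(n^2)$, the conclusion of Theorem 3(ii) holds for independent iid noise from $p_d$.*

**Proof** In the first case, $K\ge a\ln n/(1-\epsilon)$. In the second, $K\le(a+o(1))\ln n/(1+\epsilon)$. Apply Theorem 3 with $\epsilon/2$. ■

For a fixed accuracy in operator norm, NCE with such a budget needs a sample larger than that of score matching by a factor of order $n/\ln n$.

### 3.3 Penalized objectives

A penalty can restore the existence of a maximizer. The next result shows that, well below the threshold, the objective itself still favors wrong parameters. We use coordinates in which $\boldsymbol\Lambda^\star=\mathbf I$.

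**Theorem 5 (Preference for wrong parameters)** *Let $Y$ be an iid sample from $p_n=p_d$, independent of $X$. Assume that $n\to\infty$, $T_n\ge T_d\ge n$ and $T_d\ln T_n=o(n^2)$. Fix $\delta>0$ and deterministic symmetric matrices $\boldsymbol\Lambda_0$ of bounded operator norm. With high probability,*

$$\sup_{\|\boldsymbol\Lambda-\boldsymbol\Lambda_0\|\le\delta,\ c\in\mathbb R}J_T\ >\ \sup_{\|\boldsymbol\Lambda-\mathbf I\|\le\delta/40,\ c\in\mathbb R}J_T .$$

Section A.4 contains the proof. For example, take $\boldsymbol\Lambda_0=\mathbf I/2$ and $\delta=1/4$. Every matrix in the first ball has a smaller Frobenius norm than every matrix in the second. With high probability, then, any maximizer of $J_T-\lambda|\boldsymbol\Lambda|^2$ has an operator norm error above $1/160$. This holds simultaneously for all $\lambda\ge0$, so tuning $\lambda$ does not give consistency.

## 4. Ising models

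The gap is larger for sparse networks. On $\{-1,1\}^n$, consider

$$\ln p_m(\mathbf u;\boldsymbol\theta)=\sum_i\alpha_iu_i+\sum_{\{i,l\}\in E}\alpha_{il}u_iu_l+c. \tag{6}$$

The graph is known and has maximal degree $\Delta$. The data follow the model, with all fields and couplings in $[-\beta,\beta]$. We make no assumption on the temperature or on the decay of correlations.

For fixed $\Delta$ and $\beta$, it is well known that $O(\ln n)$ observations determine every field and coupling to any fixed accuracy. Indeed, each configuration of a node and its neighbors has probability bounded below by a constant. Hoeffding's inequality controls all these $O(n)$ frequencies at once, and the conditional log-odds of a node are linear in its parameters.

We say that the noise *uses at most $H$ nats of the data* if $Y$ is selected, after seeing $X$, from a list of at most $e^H$ candidate samples of size $T_n$. The list must be independent of $X$. Data-independent noise has $H=0$.

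**Theorem 6 (Ising models)** *There is a constant $c_0=c_0(\Delta,\beta)>0$ with the following property. If the noise uses at most $H$ nats of the data and*

$$T_d\ln(2+\nu)+H\le c_0n,$$

*then $X$ and $Y$ are separable in model (6) with probability at least $1-e^{-c_0n}$.*

See Section A.5 for the proof. Suppose that $H\le c_0n/2$. With polynomially many noise points, NCE then needs at least order $n/\ln n$ observations. With $O(\ln n)$ observations, it needs $\exp(\Omega(n/\ln n))$ noise points. Both conclusions cover noise obtained by fitting $o(n/\ln n)$ bounded parameters to the data, each to polynomial precision.

## 5. Conclusions

We have shown that the choice of noise can improve NCE only up to a limit set by the number of parameters. Under the conditions of Theorem 2, the necessary sample size falls only logarithmically with $\nu$. In the Gaussian model the limit is sharp, and noise from the data distribution attains it.

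These results bound objectives that contrast the data with a noise sample. They do not bound all algorithms that use the same samples. They also leave out noise that depends strongly on the data, such as local perturbations of each observation or, in the Gaussian model, noise with covariance $\mathbf S$. The last choice already contains the maximum likelihood estimate. We have not determined the Gaussian threshold for arbitrary noise when $T_d$ lies between orders $n^2/\ln\ln n$ and $n^2$.

## Appendix A. Proofs of the theorems

We abbreviate $T_d$ to $T$ and $\boldsymbol\phi(\mathbf x_t)$ to $\boldsymbol\phi_t$. The constant $C$ may change between lines and depends only on the quantities held fixed. In Sections A.1 to A.4, the dimension is taken sufficiently large.

### A.1 Preliminaries

**Tails.** Under condition (a), expanding the exponential gives

$$\ln\mathrm E\,e^{\mathbf v^T\boldsymbol\phi}\le\tfrac12|\mathbf v|^2(1+C|\mathbf v|)\qquad\text{for }|\mathbf v|\le1/C. \tag{7}$$

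Let $\mathbf z=T^{-1}\sum_t\boldsymbol\phi_t$. For fixed $\mathbf v$ and $0<H\le T/C$, Chernoff's bound yields

$$P\Big(\mathbf v^T\mathbf z>|\mathbf v|\sqrt{2H/T}\,\big(1+C\sqrt{H/T}\big)\Big)\le e^{-H}. \tag{8}$$

**The Gram matrix.** Let $\Gamma_{st}=\boldsymbol\phi_s^T\boldsymbol\phi_t$. We use the following case of Theorem 3.3 of Adamczak et al. (2011). For $T\le m$ independent vectors satisfying (a),

$$\|\boldsymbol\Gamma/m-\mathbf I\|\le C\sqrt{T/m}\,\ln(em/T)+\tfrac14$$

outside an event of probability at most $Ce^{-\sqrt T/C}+2P(\max_t||\boldsymbol\phi_t|^2/m-1|\ge1/4)$. If (a) and (b) hold, $T\to\infty$ and $T=o(m)$, then with high probability

$$\tfrac m2\,\mathbf I\preceq\boldsymbol\Gamma\preceq2m\,\mathbf I. \tag{9}$$

**Random averages.** We use Maurey's method (Pisier, 1981). A *$k$-average* of $N$ given vectors is the mean of $k$ of them, with repetitions allowed. The number of ways to choose one is

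$$\binom{N+k-1}{k}\le\big(e(1+N/k)\big)^k. \tag{10}$$

If $\mathbf b$ is a convex combination of the vectors, draw $k$ of them independently according to its weights. Call their mean $\mathbf b^{(k)}$, and write $\mathrm E'$ for the expectation over these draws. If all the vectors have length at most $B$, then

$$\mathrm E'\,\mathbf b^{(k)}=\mathbf b,\qquad \mathrm E'|\mathbf b^{(k)}-\mathbf b|^2\le B^2/k. \tag{11}$$

### A.2 Proof of Theorem 2 (lower bound)

We condition on $Y$. The vectors $\mathbf v_j=\boldsymbol\phi(\mathbf y_j)$ are then fixed, and we may assume $|\mathbf v_j|^2\le\kappa m$. All bounds below are uniform over such vectors. Let $\mathcal P$ be their convex hull, and put $\ell=\ln m$.

#### A.2.1 Lemma

The lemma applies Maurey's method at several scales, following an idea of Rudelson and Vershynin (2008).

**Lemma 7** *Assume (a), $T\le m$ and $\ln T_n\le2\ell^2$. With high probability, all $\mathbf b\in\mathcal P$ satisfy*

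$$\sum_t(\boldsymbol\phi_t^T\mathbf b)^2\le CT|\mathbf b|^2+Cm\ell^{11}.$$

**Proof** Put $A=\sqrt m\,\ell^3$, and let $\mathcal F$ be the set of vectors $\mathbf f$ with $\max_j|\mathbf f^T\mathbf v_j|\le A$. By (a),

$$P(\boldsymbol\phi(\mathbf x)\notin\mathcal F)\le2T_ne^{-\ell^3/(D\sqrt\kappa)}\le m^{-3}/2.$$

Hence all $\boldsymbol\phi_t$ lie in $\mathcal F$ with high probability.

Let $s$ range over the $O(\ell)$ powers of two in $[1,A]$, and put $k_s=\lceil A^2\ell^2/s^2\rceil$. For $\mathbf f\in\mathcal F$ and $\mathbf b\in\mathcal P$, Hoeffding's inequality over the random draws gives

$$P'\big(|\mathbf f^T(\mathbf b^{(k_s)}-\mathbf b)|\ge s/4\big)\le2e^{-\ell^2/32}\le m^{-3}/2. \tag{12}$$

For a vector $\mathbf a$, define

$$N(\mathbf a,s)=\#\{t:|\boldsymbol\phi_t^T\mathbf a|>s\},\qquad q(\mathbf a,s)=P(|\boldsymbol\phi(\mathbf x)^T\mathbf a|>s).$$

For fixed $\mathbf a$, the count is binomial. Thus $\mathrm E\,e^N\le e^{2Tq}$ and $P(N>2Tq+H)\le e^{-H}$. Take $H_s=k_s\ln T_n+\ell$. By a union bound, with high probability,

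$$N(\mathbf a,s/2)\le2Tq(\mathbf a,s/2)+H_s \tag{13}$$

for all $s$ and all $k_s$-averages $\mathbf a$ of the $\mathbf v_j$.

On these events, every $\mathbf b\in\mathcal P$ satisfies

$$\begin{aligned}N(\mathbf b,s)&\le2\,\mathrm E'N(\mathbf b^{(k_s)},s/2)\\&\le4T\,\mathrm E'q(\mathbf b^{(k_s)},s/2)+2H_s\\&\le4Tq(\mathbf b,s/4)+4Tm^{-3}+2H_s.\end{aligned}$$

The first line applies Eq. (12) to each $\boldsymbol\phi_t$. The second uses Eq. (13). The third applies Eq. (12) to a fresh $\boldsymbol\phi(\mathbf x)$.

Since $|\boldsymbol\phi_t^T\mathbf b|\le A$, we have $\sum_t(\boldsymbol\phi_t^T\mathbf b)^2\le T+4\sum_ss^2N(\mathbf b,s)$. Summing a geometric series gives

$$\sum_ss^2q(\mathbf b,s/4)\le C\,\mathrm E(\boldsymbol\phi^T\mathbf b)^2=C|\mathbf b|^2.$$

Finally, $s^2(Tm^{-3}+H_s)\le CA^2\ell^4=Cm\ell^{10}$ at each of the $O(\ell)$ scales. ■

#### A.2.2 Proof of the theorem

**Proof** Put $K_0=m/(2T)$. The assumptions give $K_0=o(T)$ and $K_0/\ln\ell\to\infty$. We show that, on an event of high probability, a common point $\mathbf b$ of the two hulls would satisfy incompatible bounds on $\mathbf z^T\mathbf b$.

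*The data hull.* Let $\eta=\epsilon/2$, and define

$$\xi_t=\boldsymbol\phi_t^T(\mathbf z-\boldsymbol\phi_t/T),\qquad d_t=(-\xi_t-\eta K_0)_+.$$

Fix $\lambda=\eta/8$ and condition on $\boldsymbol\phi_t$ with $|\boldsymbol\phi_t|^2\le2m$. Because $\sqrt m/T\to0$, Eq. (7) gives $\mathrm E(e^{-\lambda\xi_t}\mid\boldsymbol\phi_t)\le e^{4\lambda^2K_0}$. Using $u_+^2\le2e^{\lambda u}/\lambda^2$, we obtain

$$\mathrm E(d_t^2\mid\boldsymbol\phi_t)\le Ce^{-\eta^2K_0/16}.$$

By (b) and Markov's inequality, $|\mathbf d|^2\le Te^{-\eta^2K_0/20}$ with high probability.

Now $\mathbf z^T\boldsymbol\phi_t=|\boldsymbol\phi_t|^2/T+\xi_t$. By (b) and the Cauchy–Schwarz inequality, every convex combination $\mathbf b=\sum_t\pi_t\boldsymbol\phi_t$ satisfies

$$\mathbf z^T\mathbf b\ge(2-\eta-o(1))K_0-|\boldsymbol\pi|\sqrt T\,e^{-\eta^2K_0/40}. \tag{14}$$

It remains to show that, if also $\mathbf b\in\mathcal P$, the last term is $o(1)$ and

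$$\mathbf z^T\mathbf b\le\big(2\sqrt{1-\epsilon}+o(1)\big)K_0. \tag{15}$$

This gives a contradiction, because $2\sqrt{1-\epsilon}\le2-\epsilon<2-\eta$.

*Case 1: $K_0\ge\ell^2$.* The last term of Eq. (14) is $o(1)$, since $|\boldsymbol\pi|\le1$ and $T\le m$. Apply Eq. (8) to every $\mathbf v_j$ with

$$H=\ln T_n+\ell\le(1-\epsilon+o(1))K_0/\kappa=o(T).$$

With probability at least $1-e^{-\ell}$, all vertices satisfy $\mathbf z^T\mathbf v_j\le(1+o(1))\sqrt{2\kappa mH/T}$. This gives Eq. (15) on all of $\mathcal P$.

*Case 2: $K_0<\ell^2$.* Here $\ln T_n\le2\ell^2$, so Lemma 7 applies. For a common point $\mathbf b$, it combines with Eq. (9) to give

$$\tfrac m2|\mathbf b|^2=\tfrac m2\boldsymbol\pi^T\boldsymbol\Gamma\boldsymbol\pi\le|\boldsymbol\Gamma\boldsymbol\pi|^2=\sum_t(\boldsymbol\phi_t^T\mathbf b)^2\le CT|\mathbf b|^2+Cm\ell^{11}.$$

As $T=o(m)$, it follows that

$$|\mathbf b|^2\le\ell^{12},\qquad|\boldsymbol\pi|^2\le2\ell^{12}/m. \tag{16}$$

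The last term of Eq. (14) is therefore at most $\ell^6e^{-\eta^2K_0/40}=o(1)$.

To obtain Eq. (15), we use random averages as in bounds on localized widths of convex hulls (Bellec, 2019), keeping the leading constant. Put

$$k=\lceil m/\ell^{13}\rceil,\qquad H=k\big(2+\ln(1+\nu\ell^{13})\big).$$

Then $H\le k(1-\epsilon+o(1))K_0/\kappa$. Since $T>m/(2\ell^2)$, we also have $H=o(T)$. By Eqs. (8) and (10), with probability at least $1-e^{-k}$, every $k$-average $\mathbf a$ of the $\mathbf v_j$ satisfies

$$\mathbf z^T\mathbf a\le(1+o(1))|\mathbf a|\sqrt{2H/T}.$$

Substitute $\mathbf a=\mathbf b^{(k)}$ and take $\mathrm E'$. By Eq. (11),

$$\mathbf z^T\mathbf b\le(1+o(1))\sqrt{|\mathbf b|^2+\kappa m/k}\,\sqrt{2H/T}.$$

Eq. (16) gives $|\mathbf b|^2=o(m/k)$, and Eq. (15) follows. ■

### A.3 Proof of Theorem 3 (sharp threshold)

The statement is invariant under invertible linear maps, so we take $\boldsymbol\Lambda^\star=\mathbf I$. We use two standard facts on Gaussian polynomials. For a polynomial of degree at most two, the $L^p$ norm is at most $p-1$ times the $L^2$ norm when $p\ge2$. Consequently, a centered quadratic form of unit variance satisfies the exponential moment bound in (a), with an absolute constant $D$.

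#### A.3.1 Lemmata

Let $\mathbf W=T\mathbf S$, and put $\omega(\mathbf u)=|\mathbf u|^2/(\mathbf u^T\mathbf W^{-1}\mathbf u)$ for $\mathbf u\ne0$.

**Lemma 8** *For fixed $\mathbf u\ne0$, $\omega(\mathbf u)\sim\chi^2_{T-n+1}$. At a data point, $\omega(\mathbf x_t)=a_t+b_t\sim\chi^2_T$, where $a_t=|\mathbf x_t|^2\sim\chi^2_n$ and $b_t\sim\chi^2_{T-n}$ are independent.*

**Proof** By rotation invariance, let $\mathbf u$ be the first coordinate vector. Then $\omega(\mathbf u)$ is the squared distance from the first column of the $T\times n$ data matrix to the span of the other columns. This proves the first claim.

Apply that claim, conditionally on $\mathbf x_t$, to $\mathbf W-\mathbf x_t\mathbf x_t^T$. It gives $\mathbf x_t^T(\mathbf W-\mathbf x_t\mathbf x_t^T)^{-1}\mathbf x_t=a_t/b_t$, with $b_t$ as stated. The Sherman–Morrison formula then gives $\mathbf x_t^T\mathbf W^{-1}\mathbf x_t=a_t/(a_t+b_t)$. ■

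The next three lemmata assume the conditions of part (ii), under which $K\to\infty$. Let $\hat p$ be the density of $N(0,\mathbf S)$, and write $\hat{\mathrm E}$ for integration against it. Put $h=\hat p/(\hat p+\nu p_d)$, so that

$$\nu p_d\,h=\hat p\,(1-h). \tag{17}$$

**Lemma 9** *Both $\bar h=T^{-1}\sum_th(\mathbf x_t)$ and $\hat{\mathrm E}h$ are $O_P(K^{-4})$.*

**Proof** We have $\ln(\hat p/p_d)=\frac12Q-\frac12\ln\det\mathbf S$, where $Q(\mathbf u)=|\mathbf u|^2-\mathbf u^T\mathbf S^{-1}\mathbf u$.

By Bartlett's decomposition, $\det\mathbf S$ is a product of independent variables $\chi^2_{T-i}/T$ for $0\le i<n$. The logarithm of the $i$-th factor has mean $\ln(1-i/T)+O(1/T)$ and variance $O(1/T)$. Comparing the sum of the means with an integral gives

$$-\tfrac12\ln\det\mathbf S=K+O_P(1).$$

With high probability this is at most $(1+\epsilon/4)K$. Distinguishing $Q\le\epsilon K$ from $Q>\epsilon K$, we then have

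$$h\le e^{-\epsilon K/4}+\big(Q/(\epsilon K)\big)^8. \tag{18}$$

By Lemma 8,

$$Q(\mathbf x_t)=\frac{a_t}{a_t+b_t}\,(a_t+b_t-T).$$

The first factor has a beta distribution and is independent of the second. Hence $\mathrm E\,Q(\mathbf x_t)^8\le C(n/T)^8T^4\le CK^4$.

Under $\hat p$, the quadratic form $Q$ has mean $\operatorname{tr}(\mathbf S-\mathbf I)=O_P(1)$ and variance $2|\mathbf S-\mathbf I|^2$. The variance is $O_P(K)$, because $\mathrm E|\mathbf S-\mathbf I|^2=n(n+1)/T$. Thus $\hat{\mathrm E}Q^8=O_P(K^4)$. Averaging Eq. (18) proves both claims. ■

We reparameterize the model as $\ln p_m=\ln\hat p+\boldsymbol\vartheta^T\boldsymbol\psi$, where

$$\boldsymbol\psi(\mathbf u)=\Big(1,\ \big(\mathbf S^{-1/2}\mathbf u\mathbf u^T\mathbf S^{-1/2}-\mathbf I\big)/\sqrt2\Big).$$

Symmetric matrices carry the Frobenius inner product. The vector $\boldsymbol\psi$ has dimension $M=1+n(n+1)/2\le CKT$. It satisfies $\hat{\mathrm E}\boldsymbol\psi\boldsymbol\psi^T=\mathbf I$ and $\hat{\mathrm E}|\boldsymbol\psi|^4\le CM^2$.

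**Lemma 10** *The gradient $\mathbf g$ of $J_T$ at $\boldsymbol\vartheta=0$ satisfies $|\mathbf g|=O_P(K^{-1/2})$.*

**Proof** The gradient is

$$\mathbf g=\frac1T\sum_t(1-h(\mathbf x_t))\boldsymbol\psi(\mathbf x_t)-\frac1T\sum_jh(\mathbf y_j)\boldsymbol\psi(\mathbf y_j).$$

By Eq. (17), the second term has conditional mean $\hat{\mathrm E}(1-h)\boldsymbol\psi$ given $X$. Let $\mathbf r$ be its deviation from this mean. Since $T^{-1}\sum_t\boldsymbol\psi(\mathbf x_t)=\hat{\mathrm E}\boldsymbol\psi$,

$$\mathbf g=\hat{\mathrm E}h\boldsymbol\psi-\mathbf r-\frac1T\sum_th(\mathbf x_t)\boldsymbol\psi(\mathbf x_t). \tag{19}$$

Bessel's inequality gives $|\hat{\mathrm E}h\boldsymbol\psi|^2\le\hat{\mathrm E}h^2=O_P(K^{-4})$. By Eq. (17) and the Cauchy–Schwarz inequality,

$$\mathrm E(|\mathbf r|^2\mid X)\le\frac1T\hat{\mathrm E}\,h|\boldsymbol\psi|^2\le\frac{CM}T(\hat{\mathrm E}h)^{1/2}=O_P(K^{-1}).$$

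The last average in Eq. (19) has first coordinate $\bar h$ and matrix part

$$\frac1{\sqrt2}\,\mathbf S^{-1/2}\Big[\frac1T\sum_th(\mathbf x_t)(\mathbf x_t\mathbf x_t^T-\mathbf I)-\bar h(\mathbf S-\mathbf I)\Big]\mathbf S^{-1/2}.$$

The features $(\mathbf x\mathbf x^T-\mathbf I)/\sqrt2$ satisfy (a). They also satisfy (b), because $\max_t||\mathbf x_t|^2/n-1|\to0$ in probability. By Eq. (9), the bracket has norm at most

$$C\sqrt{M\bar h/T}+\bar h\,|\mathbf S-\mathbf I|=O_P(K^{-3/2}).$$

Finally, $\|\mathbf S^{-1}\|=O_P(1)$ since $T\ge\gamma n$. ■

**Lemma 11** *Let $w=h(1-h)$. With high probability, all unit vectors $\mathbf e$ satisfy*

$$V(\mathbf e):=\frac1T\sum_jw(\mathbf y_j)\,\mathbb 1\{|\mathbf e^T\boldsymbol\psi(\mathbf y_j)|\ge\tfrac12\}\ge\frac1{200}.$$

**Proof** We use the small-ball method (Mendelson, 2015), conditionally on $X$. Since $\hat{\mathrm E}(\mathbf e^T\boldsymbol\psi)^4\le81$, the Paley–Zygmund inequality shows that $\{|\mathbf e^T\boldsymbol\psi|\ge1/2\}$ has $\hat p$-probability at least $1/144$. By Eq. (17),

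$$\mathrm E(V(\mathbf e)\mid X)=\hat{\mathrm E}(1-h)^2\,\mathbb 1\{|\mathbf e^T\boldsymbol\psi|\ge\tfrac12\}\ge\tfrac1{144}-2\hat{\mathrm E}h.$$

These sets are unions of two half-spaces in $\boldsymbol\psi$, so their class has VC dimension at most $CM$.

For a class of sets $B$ with VC dimension $v$, a function $w$, and $N$ iid observations, the expected supremum of the absolute centered sum of $w\mathbb 1_B$ is at most $C\sqrt{vN\,\mathrm Ew^2}$ (van der Vaart and Wellner, 1996, Theorems 2.6.4 and 2.14.1). Here Eq. (17) gives $T_n\int w^2p_d\le T\hat{\mathrm E}h$. The expected uniform deviation of $V$ from its conditional mean is thus at most

$$C\sqrt{M\hat{\mathrm E}h/T}=O_P(K^{-3/2}).$$

Markov's inequality finishes the proof. ■

#### A.3.2 Proof of the theorem

**Proof of (i)** It suffices to find a quadratic form that is positive on $X$ and negative on the nonzero points of $Y$. Subtracting a small positive constant then handles any noise points at the origin. By passing to subsequences, we may assume that $T/n$ has a limit in $(1,\infty]$.

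Suppose first that $T/n\to\infty$. On nonzero vectors, define

$$\boldsymbol\phi(\mathbf u)=\sqrt{\frac{n(n+2)}2}\,\Big(\frac{\mathbf u\mathbf u^T}{|\mathbf u|^2}-\frac{\mathbf I}n\Big).$$

Its values are traceless symmetric matrices, which form a space of dimension $m=(n+2)(n-1)/2$. We have $|\boldsymbol\phi|^2=m$ everywhere, so (b) and (c) hold with $\kappa=1$.

For traceless symmetric $\mathbf B$, the variable $\mathbf x^T\mathbf B\mathbf x$ has mean zero and variance $2|\mathbf B|^2$. The length and direction of $\mathbf x$ are independent, and $\mathrm E|\mathbf x|^4=n(n+2)$. Hence $\boldsymbol\phi$ is standardized. Moreover, $n\,\mathbf x^T\mathbf B\mathbf x/|\mathbf x|^2$ is the conditional mean of $\mathbf x^T\mathbf B\mathbf x$ given the direction. Jensen's inequality therefore gives the exponential moment bound in (a).

Since $K\sim m/(2T)$, Theorem 2 with $\epsilon/2$ supplies a separating affine function of $\boldsymbol\phi$. Multiplying it by $|\mathbf u|^2$ gives the required quadratic form.

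Suppose next that $T/n$ has a finite limit, so that $K/n$ has a positive limit. Put $d=T-n+1$ and $\tau=(1-\eta)T$ for a small fixed $\eta>0$. By Lemma 8 and Chernoff's bound, each nonzero noise point satisfies

$$P(\omega(\mathbf y_j)\ge\tau\mid Y)\le\exp\big(-\tfrac12[\tau-d-d\ln(\tau/d)]\big).$$

The quantity $\frac12[\tau-d-d\ln(\tau/d)]/K$ has a limit that is continuous in $\eta$ and equals one at $\eta=0$. We can thus choose $\eta$ to make the bound at most $e^{-(1-\epsilon/2)K}$.

As $T_n\le Te^{(1-\epsilon)K}$, all nonzero noise points have $\omega<\tau$ with high probability. Each $\omega(\mathbf x_t)$ is $\chi^2_T$, so all data points have $\omega>\tau$ with high probability. The form $|\mathbf u|^2-\tau\,\mathbf u^T\mathbf W^{-1}\mathbf u$ separates them. ■

**Proof of (ii)** The function $F(s)=\ln(1+e^s)$ satisfies $F''(s+u)\ge e^{-|u|}F''(s)$. Integrating twice gives

$$F(s+u)-F(s)-F'(s)u\ge\tfrac13F''(s)\min(u^2,1).$$

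Apply this to each noise term of $J_T$, where $F''(s)=w(\mathbf y_j)$ and $u=\boldsymbol\vartheta^T\boldsymbol\psi(\mathbf y_j)$. Bound each data term, which is concave, by its tangent. By Lemma 11, for $0<|\boldsymbol\vartheta|\le1$,

$$J_T(\boldsymbol\vartheta)-J_T(0)\le|\mathbf g||\boldsymbol\vartheta|-\frac{|\boldsymbol\vartheta|^2}{12}V\Big(\frac{\boldsymbol\vartheta}{|\boldsymbol\vartheta|}\Big)\le|\mathbf g||\boldsymbol\vartheta|-\frac{|\boldsymbol\vartheta|^2}{2400}.$$

By Lemma 10, the right side is negative on the unit sphere with high probability. The concave function $J_T$ then has a maximizer inside the unit ball, and $|\hat{\boldsymbol\vartheta}|\le2400|\mathbf g|$.

Lemma 11 also shows that the $\boldsymbol\psi(\mathbf y_j)$ span $\mathbb R^M$. Thus $J_T$ is strictly concave and the maximizer is unique. The matrix part of $\hat{\boldsymbol\vartheta}$ is $(\mathbf I-\mathbf S^{1/2}\hat{\boldsymbol\Lambda}\mathbf S^{1/2})/\sqrt2$, which gives the stated bound. ■

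### A.4 Proof of Theorem 5 (preference for wrong parameters)

**Proof** Put $N=T+T_n$, $L=\ln N$ and $R=n^{3/2}/\sqrt T$. The assumptions give $L=o(n)$ and $L\le\sqrt{nL}=o(R)$. Let $\mathbf D=\mathbf S-\mathbf I$, and let $\mathbf S_Y$ be the second moment matrix of $Y$. Standard Gaussian concentration gives, with high probability,

$$\|\mathbf D\|,\ \|\mathbf S_Y-\mathbf I\|\le4\sqrt{n/T},\qquad|\mathbf x_t|^2=(1+o(1))n\ \text{ for all }t.$$

The matrix $\mathbf D_t=\mathbf D-(\mathbf x_t\mathbf x_t^T-\mathbf I)/T$ is independent of $\mathbf x_t$. On the above event, its operator norm is at most $6\sqrt{n/T}$.

If $\mathbf u$ is standard Gaussian and independent of a symmetric $\mathbf A$, Bernstein's inequality gives

$$|\mathbf u^T\mathbf A\mathbf u-\operatorname{tr}\mathbf A|\le C\|\mathbf A\|\sqrt{nL} \tag{20}$$

with probability at least $1-N^{-2}$. Apply this to the pairs $(\mathbf y_j,\mathbf D)$ and $(\mathbf x_t,\mathbf D_t)$. Since $n\sqrt{L/T}=o(n^2/T)$, we obtain, uniformly in $j$ and $t$,

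$$\mathbf y_j^T\mathbf D\mathbf y_j=\operatorname{tr}\mathbf D+o(n^2/T),\qquad\mathbf x_t^T\mathbf D\mathbf x_t=\operatorname{tr}\mathbf D+(1+o(1))\,n^2/T.$$

Eq. (20) also shows that $\mathbf u^T(\mathbf I-\boldsymbol\Lambda_0)\mathbf u$ varies by $o(R)$ over all $N$ sample points.

The log-odds $\ln(h/(1-h))$ equal $\frac12\mathbf u^T(\mathbf I-\boldsymbol\Lambda)\mathbf u$ plus a free constant. Take

$$\boldsymbol\Lambda=\boldsymbol\Lambda_0-\tfrac\delta4\sqrt{T/n}\,\mathbf D,$$

which lies in the first ball. Its log-odds at every data point exceed those at every noise point by at least $(1-o(1))\delta R/8$. Choose $c$ to center this gap at zero. Then

$$-J_T\le(1+\nu)e^{-\delta R/17}\le e^{-\delta R/18}. \tag{21}$$

Now let $\|\boldsymbol\Lambda-\mathbf I\|\le\delta/40$, with any $c$. Let $a$ and $b$ be the average log-odds over $X$ and $Y$. We have

$$a-b=\tfrac12\operatorname{tr}\big[(\mathbf I-\boldsymbol\Lambda)(\mathbf S-\mathbf S_Y)\big]\le\delta R/10.$$

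Hence $a\le\delta R/20$ or $b\ge-\delta R/20$. By Jensen's inequality and $\nu\ge1$,

$$-J_T\ge\ln(1+e^{-a})+\nu\ln(1+e^b)\ge\tfrac12e^{-\delta R/20}.$$

As $R\to\infty$, this exceeds the bound in Eq. (21). ■

### A.5 Proof of Theorem 6 (Ising models)

**Proof** Choose an independent set of the graph with $d\ge n/(\Delta+1)$ nodes. Condition on the list of noise samples and on all data spins outside this set. From now on, vectors are restricted to these $d$ coordinates. The remaining spins $x_{ti}$ are independent, and each has variance at least $\sigma^2=1-\tanh^2((\Delta+1)\beta)$.

Fix a probability vector $\boldsymbol\pi$ and a vector $\mathbf a\in\mathbb R^d$, and put $\zeta_i=\sum_t\pi_tx_{ti}-a_i$. Its variance is at least $\sigma^2|\boldsymbol\pi|^2\ge\sigma^2/T$. Its fourth central moment is at most $7|\boldsymbol\pi|^4$. Consequently,

$$\mathrm E\zeta_i^4\le56\sigma^{-4}(\mathrm E\zeta_i^2)^2.$$

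By the Paley–Zygmund inequality, $\zeta_i^2\ge\sigma^2/(2T)$ with probability at least $p=\sigma^4/224$. The coordinates are independent, so Chernoff's bound gives

$$P\Big(\Big|\sum_t\pi_t\mathbf x_t-\mathbf a\Big|^2<\frac{p\sigma^2d}{4T}\Big)\le e^{-pd/8}. \tag{22}$$

Put $k=\lceil9T/(p\sigma^2)\rceil$. Suppose that the hull of the data meets the hull of some sample on the list. Apply Eq. (11) independently to the two representations of a common point. This produces a $k$-average of the data and a $k$-average of that sample whose squared distance is at most

$$2d/k<p\sigma^2d/(4T).$$

Each such pair is specified by a list entry and two multisets of indices. The collection of these choices does not depend on the remaining data spins. By Eq. (10) and $k\ge T$, its size is at most

$$e^H\big(2e^2(1+\nu)\big)^k\le\exp\big(H+CT\ln(2+\nu)\big).$$

By Eq. (22), the probability that any listed hull meets the data hull is at most

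$$\exp\Big(H+CT\ln(2+\nu)-\frac{pn}{8(\Delta+1)}\Big).$$

This is at most $e^{-c_0n}$ if $c_0$ is small enough. On the complementary event, an affine function of the spins separates $X$ from the selected $Y$. Such a function is available in model (6) through the fields $\alpha_i$ and the parameter $c$. ■
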